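# Covariance function estimation of functional data with a moving covariate: drift hurts, bending helps

Claude

*Autonomous unpublished manuscript*

**Keywords:** Covariate adjustment, Functional data, Minimax rate, Time-varying covariate, Uniform convergence

## Abstract

The covariate-adjusted covariance function $G(s,t,z)$ is usually estimated with a covariate that is constant within each subject. This paper lets the covariate move along a smooth random path and determines the minimax uniform rate, including logarithms. The responses are sub-Gaussian random surfaces with smooth mean and covariance, independent of the paths. The paths are observed, and the design has a known, nondegenerate law. With $n$ subjects, two derivatives and sufficiently dense visits, the rate is $(\log n/n)^{2/5}$ for a constant covariate. It worsens to $(\log n/n)^{1/3}$ when the paths are random straight lines, and improves to $n^{-1/2}$ when they also have random curvature. Parabolas suffice. The first two rates hold on the whole domain, and the third for times $s,t$ at least a fixed distance apart. For such times, one formula gives the rate for any common number $m\ge2$ of visits, any bounded drift and any bending not exceeding the drift.

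## 1. Introduction

Covariance functions underlie principal component analysis and the prediction of trajectories from functional data. Their estimation without covariates has been studied in depth. See Yao *et al.* [15], Li and Hsing [7] and Zhang and Wang [16] for local linear smoothers, and Berger and Holzmann [1] and Yan and Yao [13] for minimax theory.

Covariate adjustment was developed by Cardot [3] for dense data and by Jiang and Wang [5] for sparse data. Liebl [8] obtained pointwise limits in both regimes. Yan *et al.* [14] gave uniform rates under a general weighing scheme. For dense data and two derivatives, these analyses lead to the rate $n^{-2/5}$, up to a logarithm, which is the cost of smoothing over the covariate.

The theory in these works concerns a covariate that is fixed within each subject. Yet many covariates are recorded at every visit. In the growth study of [14], for example, height is measured repeatedly and its initial value serves as the covariate. Time-varying covariates are familiar in regression for the mean [2,6], but we know of no corresponding minimax theory for the covariance. The model of [14] attaches to each subject a random surface $X_i(t,z)$, which is seen along a horizontal line. We ask what happens to the estimation of

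$$G(s,t,z)=\operatorname{cov}\{X_i(s,z),X_i(t,z)\}$$

when that line is allowed to tilt and to bend. The observations are

$$Y_{ij}=X_i\{T_{ij},Z_i(T_{ij})\}+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m, \tag{1}$$

where $T_{ij}\in[0,1]$ are random visit times and

$$Z_i(t)=A_i+vV_it+u\{B_it^2+R_i(t)\},\qquad 0\le u\le v\le1. \tag{2}$$

The coefficients $A_i,V_i,B_i$ are random, and $R_i$ is a smooth random remainder, possibly zero. We call $v$ the *drift* and $u$ the *bending*. Both may depend on $n$, as may $m$. The constant covariate corresponds to $v=0$.

We find the minimax uniform rate for all $n,m,u,v$, with $s$ and $t$ a fixed distance apart. We assume smooth mean and covariance, sub-Gaussian responses independent of the design, observed paths and a known, nondegenerate design law. For dense data the rate is not monotone in the amount of movement. Drift hurts, because fewer subjects have a covariate near $z$ at both times. Random bending can more than repair this loss. Subjects who share their covariate values at two times then have different velocities there, and this reveals derivatives of the covariance in the covariate directions.

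Several ingredients have precedents. Hall and Yatchew [4] showed that data on derivatives can yield root-$n$ rates in nonparametric regression. Crossing tracks have long been used to remove track-specific errors in geophysical surveys [10]. The identities (A.4) below resemble those behind Korn's inequality and the representation formulas of Smith [11].

Section 2.1 describes the estimator, and Section 2.2 gives the upper and lower bounds. Section 3 works out particular designs, and Section 4 discusses limitations. Conditions and proofs are in the Appendix.

## 2. Methodology

### 2.1. Estimation procedure

For $x=(t,z)$, write $\mu(x)=EX(x)$, $\Gamma(x,x')=\operatorname{cov}\{X(x),X(x')\}$ and $M=\Gamma+\mu\otimes\mu$. We suppose that $\mu$ and $\Gamma$ have $\beta$ bounded derivatives, for an integer $\beta\ge2$. Fix $\delta\in(0,1/4]$ and put

$$\mathcal T_\delta=\{\mathbf x=(s,t,z)\in[0,1]^3:\ t-s\ge\delta\}.$$

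Let $\kappa\in C_c^\infty(0,1)$ have integral one and vanishing moments of orders $1,\dots,\beta-1$, and let $\kappa_h=\kappa(\cdot/h)/h$. For a bandwidth $h$, write $\bar u=\max(u,h)$ and $\bar v=\max(v,h)$.

Let $f$ be the density of the visit times, $m_1=\lfloor m/2\rfloor$ and $m_2=m-m_1$. Given a weight function $W_i(\sigma,\tau)$, which depends on the $i$th path and on $\mathbf x$, define

$$\widehat M_W(\mathbf x)=\frac1{nm_1m_2}\sum_{i=1}^n\ \sum_{j\le m_1<j'}\frac{W_i(T_{ij},T_{ij'})}{f(T_{ij})f(T_{ij'})}\,Y_{ij}Y_{ij'} . \tag{3}$$

Its expectation is $E\iint W(\sigma,\tau)M\{\sigma,Z(\sigma),\tau,Z(\tau)\}\,d\sigma\, d\tau$. Replacing $Y_{ij'}$ by $1$ in (3) gives an estimator $\widehat\mu_1$ of $\mu(s,z)$. Replacing $Y_{ij}$ by $1$ gives an estimator $\widehat\mu_2$ of $\mu(t,z)$. We truncate both at the bound on $|\mu|$ in (B1) and set

$$\widehat G=\widehat M_W-\widehat\mu_1\widehat\mu_2 .$$

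**Weights when $u\le h$.** Let $R[s,t]=\int_0^1\dot R\{s+r(t-s)\}\,dr$ and

$$\widetilde V=V+(u/v)\{B(s+t)+R[s,t]\},$$

with $0/0=0$. Thus $v\widetilde V$ is the slope of the chord of $Z$ over $[s,t]$. With $g$ the conditional density of $(A,V,B)$ given $R$, take

$$W=\kappa_h\{\pm(\sigma-s)\}\,\kappa_h\{\pm(\tau-t)\}\,\kappa_h\{Z(s)-z\}\,\kappa_{h/\bar v}(\widetilde V)\,\frac{1\{|B|\le1\}}{2g(A,V,B\mid R)} . \tag{4}$$

Each sign is positive if the corresponding target time is at most $1/2$, and negative otherwise.

**Weights when $u>h$.** Rescale the covariate by putting

$$y(r)=Z(r)/u=\alpha_0+\alpha_1r+Br^2+R(r),\qquad H(\sigma,y_1,\tau,y_2)=M(\sigma,uy_1,\tau,uy_2).$$

Subscripts $\sigma,1,\tau,2$ on $H$ denote partial derivatives. Let $H^\circ(\sigma,\tau)=H\{\sigma,y(\sigma),\tau,y(\tau)\}$ be the restriction of $H$ to a path, and let $\Delta=\tau-\sigma$. A path through $(\sigma,y_1)$ and $(\tau,y_2)$ has velocities $P-B\Delta$ and $Q+B\Delta$ at these points, where

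$$P=\frac{y_2-y_1}{\Delta}+\dot R(\sigma)-R[\sigma,\tau],\qquad Q=\frac{y_2-y_1}{\Delta}+\dot R(\tau)-R[\sigma,\tau].$$

Define

$$L_0H=H_{12},\qquad L_1H=H_{1\tau}-H_{\sigma2},\qquad L_2H=H_{\sigma\tau}+(P+Q)H_{1\tau}.$$

The chain rule gives

$$\partial_\sigma H^\circ=H_\sigma+(P-B\Delta)H_1,\qquad \partial_\tau H^\circ=H_\tau+(Q+B\Delta)H_2, \tag{5}$$

$$\partial_\sigma\partial_\tau H^\circ=(L_2-QL_1+PQL_0)H-B\Delta\{L_1-(P-Q)L_0\}H-B^2\Delta^2L_0H. \tag{6}$$

Among paths through the same two points, $B$ still varies, so the coefficients of $1,B,B^2$ can be separated. Thus the derivatives in (5) and (6), such as $H_{12}$, can be estimated from differences in time within subjects. Such differences remove most of a subject's own fluctuation. For straight lines this device is unavailable, since two points determine the path.

We apply it one scale at a time. Put $J=\lceil\log_2(1/h)\rceil$ and $J_1=\lceil\log_2(u/h)\rceil$. For $0\le k\le J$, let $\ell_k=2^{-k}\delta/4$, $w_k=\ell_{\min(k,J_1)}$ and

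$$K_k(\sigma,y)=\kappa_{\ell_k}(\sigma-s)\,\kappa_{w_k}(y-z/u),\qquad K_k'(\tau,y)=\kappa_{\ell_k}(t-\tau)\,\kappa_{w_k}(y-z/u).$$

Let $\psi_0=K_0$ and $\psi_k=K_k-K_{k-1}$, and define $\psi_k'$ in the same way from $K'_k$. Lemma A.2 constructs weights $W^{kl}$ for which (3) is unbiased for $\int(\psi_k\otimes\psi_l')H$. We take $W=\sum_{k,l=0}^JW^{kl}$.

### 2.2. Asymptotic results

For $0<h\le1$, define

$$\Psi(h)=\Big(\frac{\bar v}{n}\Big)^{1/2}\left\{\frac{\log^{1/2}(e/\bar u)}{\bar u}+\frac{\log^{1/2}(e/h)}{h\,(m\bar u)^{1/2}}+\frac{\log^{1/2}(e/h)}{mh^2}\right\}. \tag{7}$$

This function is continuous and nonincreasing. For $n>9$, let $h_n$ be the unique solution of $h^\beta=\Psi(h)$, and put $r_n=h_n^\beta$.

Conditions (A1)–(A3) in the Appendix describe the known design. The class $\mathcal P$ consists of all laws of the surfaces and errors that satisfy the smoothness, tail and independence conditions (B1)–(B3). The constants $c,C,n_0$ below depend only on $\beta$, $\delta$ and the bounds in these conditions.

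**Theorem 1.** *Assume (A1)–(A3). For all $n\ge n_0$, $m\ge2$ and $0\le u\le v\le1$, the estimator with $h=h_n$ satisfies*

$$\sup_{\mathcal P}E\sup_{\mathcal T_\delta}|\widehat G-G|\le Cr_n .$$

*If $u\le h_n$, the same bound holds with $\mathcal T_\delta$ replaced by $[0,1]^3$.*

**Theorem 2.** *Assume (A1)–(A3). For all $n\ge n_0$, $m\ge2$ and $0\le u\le v\le1$,*

$$\inf_{\widetilde G}\ \sup_{\mathcal P}E\sup_{\mathcal T_\delta}|\widetilde G-G|\ge cr_n ,$$

*where the infimum is over all estimators. The bound remains true if $\mu=0$ is known and the surfaces and errors are Gaussian.*

The three terms in (7) arise from the product of two subject effects, of one subject effect and one measurement error, and of two measurement errors. When $v=0$, they correspond to the three terms of $\delta_{n2}$ in Theorem 2 of [14], with equal bandwidths and equal numbers of visits.

## 3. Examples

Throughout this section the conditions of the theorems hold with $\beta=2$. Each rate is obtained by equating $h^2$ with each term of (7) and taking the largest solution.

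### 3.1. Constant, straight and curved paths

| Paths | Minimax rate $r_n$ | Dense rate reached when |
|---|---|---|
| Constant, $v=0$ | $\left(\frac{\log n}{n}\right)^{2/5}+\left(\frac{\log n}{nm^2}\right)^{2/7}$ | $m\gtrsim(n/\log n)^{1/5}$ |
| Straight, $v=1$, $u=0$ | $\left(\frac{\log n}{n}\right)^{1/3}+\left(\frac{\log n}{nm^2}\right)^{1/4}$ | $m\gtrsim(n/\log n)^{1/6}$ |
| Curved, $u=v=1$ | $n^{-1/2}+\left(\frac{\log n}{nm}\right)^{1/3}+\left(\frac{\log n}{nm^2}\right)^{1/4}$ | $m\gtrsim n^{1/2}\log n$ |

The first two rows hold on $[0,1]^3$, and the third on $\mathcal T_\delta$. The first is the rate of [14] with optimized bandwidths. The third includes exact parabolas, for which $R=0$.

For bounded $m$, both moving designs are worse than a constant covariate. Curved paths overtake straight ones when $m\gg(n/\log n)^{1/6}$. They overtake the constant covariate when $m\gg(n/\log n)^{3/10}$.

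### 3.2. Small drift and small bending

Suppose that $m\ge n$, so that the first term of (7) dominates. Put $h_*=\max\{(\log n/n)^{1/5},(v\log n/n)^{1/6}\}$. On $\mathcal T_\delta$,

$$r_n\asymp\begin{cases}h_*^2,&u\le h_*,\\[2pt] \{v\log(e/u)/(nu^2)\}^{1/2},&u>h_*.\end{cases}$$

Up to logarithms, movement has no effect on the rate when $v\lesssim n^{-1/5}$. For larger drift, it helps if $u^2/v\gg n^{-1/5}$ and hurts if $u^2/v\ll n^{-1/5}$.

## 4. Discussion

The rate $n^{-2/5}$ for a covariate-adjusted covariance is specific to designs in which the covariate barely moves or in which drift and bending balance. Otherwise the dense rate can be slower or faster, depending on how much freedom a path retains once two of its points are fixed.

The results have the following limits. When $u>h_n$, we have not determined the rate near the diagonal $s=t$, where separating the coefficients in (6) becomes ill-conditioned. The estimator uses the design law and the smoothness $\beta$, and we have not studied adaptation or finite-sample performance. The loss from drift is proved for covariances with $\beta$ derivatives in total, the kind of smoothness assumed in [14]; tensor-product classes may behave differently. Finally, paths with nearly equal values at $s$ and $t$ must occur, so a covariate such as height should first be standardized for age.

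## Appendix

### Conditions

Subjects are independent and identically distributed. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The symbols $\lesssim$ and $O(\cdot)$ hide constants of the kind allowed in Section 2.2.

*Conditions for the design*

**(A1)** The $T_{ij}$ are i.i.d. and independent of the paths. Their density $f$ is known, and is bounded above and away from zero on $[0,1]$.

**(A2)** The process $R$ is infinitely differentiable on $[0,1]$, with $|R|\le1$ and $|\dot R|\le1$. Each higher derivative is bounded by a nonrandom constant.

**(A3)** The quadruple $(A,V,B,R)$ is observed. Given $R$, the vector $(A,V,B)$ has a known density $g(\cdot\mid R)$. Uniformly in $R$, this density has bounded support, is bounded above, and is bounded away from zero on $[-8,8]^2\times[-1,1]$.

Coefficients multiplied by zero in (2) play no role and can be generated artificially. When $R=0$, the covariate values at three visits determine the path.

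*Conditions for the surfaces and errors*

Fix $C_0>0$.

**(B1)** The functions $\mu$ on $[0,1]\times\mathbb R$ and $\Gamma$ on $([0,1]\times\mathbb R)^2$ have continuous partial derivatives of orders $0,\dots,\beta$, all bounded by $C_0$.

**(B2)** The field $U=X-\mu$ is continuous and independent of the design. For all $q\ge2$,
$$\|U(x)\|_q\le C_0\sqrt q,\qquad \|U(x)-U(x')\|_q\le C_0\sqrt q\,|x-x'|.$$

**(B3)** The errors are i.i.d., centered and independent of everything else, with $\|\varepsilon\|_q\le C_0\sqrt q$ for all $q\ge2$.

For a Gaussian field, (B1) implies the bounds in (B2), with another constant.

### Auxiliary results and proofs

Since $n^{-1/2}\le\Psi(h)\le3h^{-2}\{\log(e/h)/n\}^{1/2}$, we have

$$n^{-1/(2\beta)}\le h_n\lesssim(\log n/n)^{1/(2\beta+4)}.$$

We use the following form of Rosenthal's inequality [9, Theorem 4.1]. For independent centered variables $\zeta_i$ and $q\ge2$,

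$$\Big\|\sum_i\zeta_i\Big\|_q\lesssim\sqrt q\,\Big(\sum_iE\zeta_i^2\Big)^{1/2}+q\,\big\|\max_i|\zeta_i|\big\|_q . \tag{A.1}$$

Let $0<\lambda_j\le\gamma_j\le1$ for $j=1,2$. We say that a weight has *type* $(\pi;\lambda_1,\lambda_2;\gamma_1,\gamma_2)$ if, for each $\mathbf x$, it is a sum $\sum_{a,b\in\{0,1\}}W_{ab}$ with the following properties.

- All $W_{ab}$ vanish outside a nonrandom rectangle in $[0,1]^2$ with sides $O(\lambda_1)$ and $O(\lambda_2)$. They also vanish unless the path lies in a set of probability $O(\pi)$.
- $|W_{ab}|\lesssim\gamma_1^{1-a}\gamma_2^{1-b}/(\pi\lambda_1\lambda_2)$.
- $\int W_{1b}\,d\sigma=0$ and $\int W_{a1}\,d\tau=0$.

**Lemma A.1.** *Let $\mathbf x$ range over a fixed convex polytope $\mathcal X\subset[0,1]^3$ with nonempty interior, and let $n^{-1}\le\eta\le1$. Suppose that $W$ is smooth in $\mathbf x$, and that $W$ and the components of $\eta\nabla_{\mathbf x}W$ have type $(\pi;\lambda_1,\lambda_2;\gamma_1,\gamma_2)$. Then*

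$$\begin{aligned}E\sup_{\mathcal X}|\widehat M_W-E\widehat M_W|\lesssim{}&\Big\{\frac{\log(e/\eta)}{n\pi}\Big\}^{1/2}\prod_{j=1}^2\{\gamma_j+(m\lambda_j)^{-1/2}\}\\&+\frac{\log^5n}{n\pi}\prod_{j=1}^2\{\gamma_j+(m\lambda_j)^{-1/2}+(m\lambda_j)^{-1}\}.\end{aligned} \tag{A.2}$$

*The same holds if either response in (3) is replaced by $1$.*

*Proof.* Fix $\mathbf x$ and condition on one subject's path. Put $\xi(r)=X\{r,Z(r)\}$ and $\Xi=1+\sup|\xi|$. Since $\dot Z$ is bounded, $\|\xi(r)-\xi(r')\|_q\lesssim\sqrt q\,|r-r'|$. Chaining then gives $\|\Xi\|_q\lesssim\sqrt q$.

Let $\nu_1=m_1^{-1}\sum_{j\le m_1}Y_jf(T_j)^{-1}\delta_{T_j}$, where $\delta_T$ is the unit mass at $T$. Define $\nu_2$ likewise from the remaining visits. The subject's contribution is $\zeta=\iint W\,d\nu_1d\nu_2$. Write $\nu_j=\xi(r)\,dr+\tilde\nu_j$. Given $\xi$, the measures $\tilde\nu_1,\tilde\nu_2$ are independent and centered. By (A.1), conditionally on $\xi$,

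$$\Big\|\int\phi\,d\tilde\nu_j\Big\|_q\lesssim q^{3/2}\,\Xi\,\{m^{-1/2}\|\phi\|_{L^2}+m^{-1+1/q}\|\phi\|_{L^q}\}. \tag{A.3}$$

Put $D_j=(m\lambda_j)^{-1/2}+(m\lambda_j)^{-1+1/q}$, and expand each $\iint W_{ab}\,d\nu_1d\nu_2$ into four terms.

If $a=1$, we may subtract from $\xi(\sigma)$ its value at a fixed point of the time window whenever we integrate against $\xi(\sigma)\,d\sigma$. This gains a factor $\lambda_1\le\gamma_1$. If $a=0$, the factor $\gamma_1$ is already in the bound on $W_{ab}$. The same applies to $\tau$. By the inequalities of Minkowski and Cauchy–Schwarz, the term containing no $\tilde\nu_j$ has $L^q$ norm $O(q\gamma_1\gamma_2/\pi)$.

For the term containing only $\tilde\nu_1$, apply (A.3) to $\phi(\sigma)=\int W_{ab}(\sigma,\tau)\xi(\tau)\,d\tau$. This satisfies $\|\phi(\sigma)\|_{2q}\lesssim\sqrt q\,\gamma_2/(\pi\lambda_1)$, so the term has norm $O(q^{5/2}D_1\gamma_2/\pi)$. The term containing only $\tilde\nu_2$ is symmetric. Applying (A.3) twice bounds the last term by $O(q^4D_1D_2/\pi)$. Thus, given the path,

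$$\|\zeta\|_q\lesssim q^4\pi^{-1}(\gamma_1+D_1)(\gamma_2+D_2).$$

Unconditionally, the case $q=2$ and the probability bound give

$$\|\zeta\|_2\lesssim\pi^{-1/2}\prod_j\{\gamma_j+(m\lambda_j)^{-1/2}\}.$$

Now apply (A.1) across subjects, with $q=4+\log(1/\eta)$. Use $\|\max_i|\zeta_i|\|_q\le e\|\zeta\|_{q'}$, where $q'=\max(q,\log n)$. This bounds the $L^q$ norm of $S(\mathbf x)=\widehat M_W-E\widehat M_W$ by the right side of (A.2), for each $\mathbf x$. It bounds that of $\eta\nabla S(\mathbf x)$ in the same way. Morrey's inequality on pieces of diameter of order $\eta$ gives, uniformly in $q\ge4$,

$$\sup_{\mathcal X}|S|\lesssim\eta^{-3/q}\{\|S\|_{L^q(\mathcal X)}+\eta\|\nabla S\|_{L^q(\mathcal X)}\}.$$

Since $\eta^{-3/q}\le e^3$, taking expectations proves (A.2). Replacing a response by $1$ amounts to taking $\xi\equiv1$ and no error in that half of the visits. □

**Lemma A.2.** *Let $u>h$, $\mathbf x\in\mathcal T_\delta$ and $0\le k,l\le J$. There is a weight $W^{kl}$, smooth in $\mathbf x$, such that for every continuous $H$,*

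$$E\iint W^{kl}H^\circ\,d\sigma\, d\tau=\int(\psi_k\otimes\psi_l')H .$$

*With $\eta_{kl}=\min(\ell_k,\ell_l,uw_k,uw_l)$, both $W^{kl}$ and the components of $\eta_{kl}\nabla_{\mathbf x}W^{kl}$ have type $(u^2w_kw_l/v;\ \ell_k,\ell_l;\ \ell_k,\ell_l)$.*

*Proof.* Fix $R$. By uniform approximation it suffices to treat smooth $H$.

The function $\psi_k\otimes\psi_l'$ is supported in a box with sides $O(\ell_k),O(w_k),O(\ell_l),O(w_l)$. On this box,

$$\Delta\ge\delta/2,\qquad |y_2-y_1|\le\Delta,\qquad 0\le uy_1\le2.$$

Hence $P$, $Q$ and $\Delta^{-1}$ have bounded derivatives of every order there. By a *coefficient* we mean a polynomial in these functions, their derivatives and $\Delta$.

Let $\mathcal S$ denote smooth functions with compact support inside the box and of size $O\{(w_kw_l)^{-1}\}$, for which each derivative in $(\sigma,y_1)$ costs a factor $O(\ell_k^{-1})$ and each derivative in $(\tau,y_2)$ costs a factor $O(\ell_l^{-1})$. This class is preserved by multiplication by a coefficient and by the operators $\ell_k\partial_\sigma$ and $\ell_k\partial_1$.

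*Step 1: reduction to eight operators.* Let $\mathcal D$ consist of the operators sending $H$ to

$$H,\quad H_\sigma,\quad H_1,\quad H_\tau,\quad H_2,\quad L_0H,\quad L_1H,\quad L_2H.$$

We claim that

$$\int(\psi_k\otimes\psi_l')H=\sum_{L\in\mathcal D}\int\Phi_L\,LH\qquad\text{with }\Phi_L\in\mathcal S.$$

The difference $\kappa_\ell-\kappa_{2\ell}$ has zero integral and zero first moment, so it has a compactly supported second primitive. Therefore, for $k\ge1$,

$$\psi_k=\ell_k^2(\partial_\sigma^2F+\partial_1^2F^*),$$

where $F,F^*$ are rescaled smooth bumps of size $O\{(\ell_kw_k)^{-1}\}$. Here $F^*=0$ if $k>J_1$, and $w_k=\ell_k$ otherwise. A similar formula holds for $\psi_l'$. If $k=0$ or $l=0$, at most one integration by parts proves the claim.

If $k,l\ge1$, integration by parts gives a sum of terms $\int\ell_k\Phi\,H'$, where $\Phi\in\mathcal S$ and $H'$ is one of $H_{112},H_{11\tau},H_{\sigma\sigma2},H_{\sigma\sigma\tau}$. With $\varrho=P+Q$, direct differentiation gives

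$$\begin{aligned}
H_{1\tau}&=\partial_1(H_\tau),\qquad H_{112}=\partial_1L_0H,\\
H_{11\tau}&=\partial_1L_1H+\partial_\sigma L_0H,\\
H_{\sigma1\tau}&=\partial_1L_2H-\varrho_1H_{1\tau}-\varrho H_{11\tau},\\
H_{\sigma\sigma2}&=H_{\sigma1\tau}-\partial_\sigma L_1H,\\
H_{\sigma\sigma\tau}&=\partial_\sigma L_2H-\varrho_\sigma H_{1\tau}-\varrho H_{\sigma1\tau}.
\end{aligned} \tag{A.4}$$

Read in order, these identities express each $H'$ as a sum of terms $\chi\,\partial(LH)$, where $\chi$ is a coefficient, $\partial\in\{\partial_\sigma,\partial_1\}$ and $L\in\mathcal D$. Finally,

$$\int\ell_k\Phi\,\chi\,\partial(LH)=-\int\ell_k\partial(\chi\Phi)\,LH,$$

and $\ell_k\partial(\chi\Phi)\in\mathcal S$. This proves the claim.

*Step 2: construction of the weights.* Let $p_0,p_1,p_2$ be quadratic polynomials on $[-1,1]$, extended by zero, such that $\int p_j(B)B^{j'}dB=1\{j=j'\}$ for $j'=0,1,2$. For fixed $(\sigma,y_1,\tau,y_2)$, each $B$ determines one path through the two points. Equations (5) and (6) form triangular systems whose diagonal entries are powers of $\pm\Delta$. So for each $L\in\mathcal D$ there are coefficients $\chi^L_{abj}$ with

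$$LH=\sum_{a,b\in\{0,1\}}\sum_{j=0}^2\chi^L_{abj}\int p_j(B)\,\partial_\sigma^a\partial_\tau^bH^\circ\,dB .$$

For a given path, define

$$\varphi_{ab}(\sigma,\tau)=\Delta\sum_{L,j}(\Phi_L\chi_{abj}^L)^\circ(\sigma,\tau)\,p_j(B),\qquad W_{ab}=\frac{(-1)^{a+b}\,\partial_\sigma^a\partial_\tau^b\varphi_{ab}}{(u^2/v)\,g(A,V,B\mid R)},$$

and let $W^{kl}=\sum_{a,b}W_{ab}$. The denominator is the conditional density of $(\alpha_0,\alpha_1,B)$.

If $\varphi_{ab}$ is not identically zero, then $|B|\le1$. The chord slope $\alpha_1+B(\sigma+\tau)+R[\sigma,\tau]$ is then at most $1$ in absolute value at some point of the box. It follows that $|\alpha_1|\le4$, $|V|\le4$ and $|A|\le8$. By (A3), the denominator is of order $u^2/v$ on these paths.

Integrate by parts in $\sigma,\tau$ and use $dy_1dy_2=\Delta\,d\alpha_0d\alpha_1$. This gives

$$E\Big(\iint W^{kl}H^\circ\,d\sigma\,d\tau\ \Big|\ R\Big)=\sum_L\int\Phi_L\,LH,$$

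which is the required identity by Step 1.

*Step 3: the type.* Put $\pi=u^2w_kw_l/v$. On contributing paths $|\dot y|\le7$, so

$$|W_{ab}|\lesssim\pi^{-1}\ell_k^{-a}\ell_l^{-b}.$$

Such paths also satisfy $|y(s)-z/u|\lesssim w_k$ and $|y(t)-z/u|\lesssim w_l$. Since $t-s\ge\delta$, this event, together with $|B|\le1$, has probability $O(\pi)$. The zero integrals hold because $\varphi_{ab}$ has compact support.

The target $\mathbf x$ enters the construction only through translations of the bumps in Step 1. Differentiating in $\mathbf x$ therefore gives a weight of the same form, at the cost of a factor $O(\eta_{kl}^{-1})$. □

*Proof of Theorem 1.* Write $h=h_n$. We show that $\widehat M_W$ has bias $O(h^\beta)$ and expected uniform stochastic error $O(h^\beta)$. The same argument applies to $\widehat\mu_1$ and $\widehat\mu_2$, with $M(x,x')$ replaced by $\mu(x)$ or $\mu(x')$. As these two estimators are truncated, the bound for $\widehat G$ follows.

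*Case $u\le h$.* On the support of (4), $|V|\le4$ and $|A|\le8$, so $g$ is bounded below. Given $B$ and $R$, the map $(A,V)\mapsto(Z(s),\widetilde V)$ has Jacobian one. Moreover,

$$Z(r)=Z(s)+v\widetilde V(r-s)+u\,\omega(r),$$

where $\omega$ depends only on $(B,R,s,t)$, has bounded derivatives, and vanishes at $s$ and $t$.

Hence $M\{\sigma,Z(\sigma),\tau,Z(\tau)\}$ has $\beta$ bounded derivatives as a function of $(\sigma,\tau,Z(s),v\widetilde V)$. It equals $M(s,z,t,z)$ at $(s,t,z,0)$. In these variables the four kernels have width at most $h$, so the bias is $O(h^\beta)$.

Split the cube into four boxes on which the signs in (4) are constant. On each, Lemma A.1 applies with $W=W_{00}$, type $(h^2/\bar v;h,h;1,1)$ and $\eta=h$. Since $\bar u=h$, its bound is

$$O\{\Psi(h)+\Psi(h)^2\log^5n\}=O(h^\beta).$$

*Case $u>h$.* We have $\sum_{k,l}\psi_k\otimes\psi_l'=K_J\otimes K_J'$, and $\ell_J\asymp uw_J\asymp h$. Lemma A.2 and Taylor's formula show that the bias is $O(h^\beta)$.

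Apply Lemma A.1 to each $W^{kl}$. Put $a_k=\ell_k(uw_k)^{-1/2}$ and $a_k'=(m\ell_kuw_k)^{-1/2}$. Then

$$a_k\lesssim2^{-k/2}u^{-1/2},\qquad\sum_{k\le J}a_k'\lesssim m^{-1/2}h^{-1},$$

$$\log(e/\eta_{kl})\lesssim\min\{\log(e/u)+k+l,\ \log(e/h)\}.$$

The first terms of (A.2) therefore sum to at most a constant multiple of

$$\Big(\frac vn\Big)^{1/2}\sum_{k,l}\log^{1/2}(e/\eta_{kl})\,(a_k+a_k')(a_l+a_l')\lesssim\Psi(h)=h^\beta .$$

Since $\ell_k\le w_k$, $\ell_k\gtrsim h$ and $uw_k\gtrsim h$, the second terms sum to at most a constant multiple of

$$\frac{v\log^7n}{n}\Big(\frac1{u^2}+\frac1{mh^3}+\frac1{m^2h^4}\Big).$$

Each term of (7) is at most $h^\beta$. Thus $v/(nu^2)$ and $v/(nm^2h^4)$ are at most $h^{2\beta}$, and $v/(nmh^3)\le h^{2\beta-1}$. The last display is consequently $O(h^{2\beta-1}\log^7n)$, which is $o(h^\beta)$. □

*Proof of Theorem 2.* Write $h=h_n$. Take $\mu=0$ and $N(0,c_0)$ errors. Let $\Gamma_*$ be the covariance of a stationary Gaussian process in $t$ alone, with spectral density $c_0(1+\omega^2)^{-\beta}$. It has $2\beta-2\ge\beta$ continuous derivatives, and its reproducing kernel Hilbert space is the Sobolev space $W^{\beta,2}(\mathbb R)$. Fix $c_0$ small relative to $C_0$.

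Choose $\vartheta\in C_c^\infty(-1,1)$ with $0\le\vartheta\le1$ and $\vartheta(0)=1$. The *broad* and *narrow* bumps at $(t_0,z_0)$ are, respectively,

$$\vartheta\{8(t-t_0)\}\,\vartheta\{6(z-z_0)/\bar u\}\qquad\text{and}\qquad\vartheta\{(t-t_0)/h\}\,\vartheta\{(z-z_0)/h\}.$$

At least one of the three terms of (7) is at least $h^\beta/3$. According to which, we choose bumps $\phi_\nu,\phi_\nu'$ for $1\le\nu\le N$.

1. Let $N=\lceil1/\bar u\rceil+1$ and $z_\nu=(\nu-1/2)/N$. Take broad bumps $\phi_\nu$ at $(1/4,z_\nu)$ and $\phi'_\nu$ at $(3/4,z_\nu)$.
2. Take $N\asymp1/h$ points $s_\nu\in[1/8,3/8]$, spaced $2h$ apart. Let $\phi_\nu$ be the narrow bump at $(s_\nu,1/2)$. Let every $\phi_\nu'$ be the broad bump at $(3/4,1/2)$.
3. Proceed as in case 2, but let every $\phi'_\nu$ be the narrow bump at $(3/4,1/2)$.

Put $\theta=c_1h^\beta$. With the sum running over all distinct bumps chosen, define

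$$\Gamma_0=\Gamma_*+2\theta\sum_\phi\phi\otimes\phi,\qquad\Gamma_\nu=\Gamma_0+\theta(\phi_\nu\otimes\phi_\nu'+\phi_\nu'\otimes\phi_\nu).$$

In the positive semidefinite order, $\Gamma_0/2\preceq\Gamma_\nu\preceq3\Gamma_0/2$, so each $\Gamma_\nu$ is a covariance. Distinct bumps have disjoint supports, and all widths are at least of order $h$. For small $c_1$, the corresponding Gaussian laws therefore lie in $\mathcal P$. Evaluation at the bump centers shows that $G_0,\dots,G_N$ are pairwise at least $\theta$ apart in the uniform norm on $\mathcal T_\delta$.

Condition on one subject's design. Let $\Sigma_\nu$ be the covariance matrix of its responses, and let $\boldsymbol\phi,\boldsymbol\phi'$ be the vectors of values of $\phi_\nu,\phi_\nu'$ at its visits. Write $|\mathbf a|_*^2=\mathbf a^{\mathrm T}\Sigma_0^{-1}\mathbf a$. The eigenvalues of $\Sigma_0^{-1/2}(\Sigma_\nu-\Sigma_0)\Sigma_0^{-1/2}$ lie in $[-1/2,1/2]$. The Kullback–Leibler divergence is therefore at most half the sum of their squares, and hence at most

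$$2\theta^2|\boldsymbol\phi|_*^2|\boldsymbol\phi'|_*^2 .$$

This vanishes unless the path meets both supports. In that case a chord of length at least of order one has slope $O(\bar u)$. By (2), $|vV|\lesssim\bar u$, and all derivatives of $Z$ of orders $1,\dots,\beta$ are $O(\bar u)$.

Along such a path, a broad bump has $W^{\beta,2}$ norm $O(1)$. Since $\Sigma_0$ dominates the matrix generated by $\Gamma_*$, its squared $|\cdot|_*$ norm is $O(1)$. For a narrow bump, $\Sigma_0\succeq c_0I$ bounds the squared norm by a multiple of the number of visits in its time window. This number has expectation $O(mh)$. In case 3, the product of the two counts has expectation $O(m^2h^2)$.

It remains to bound the probability of meeting both supports. In case 1, $A$ and $vV$ must each lie in an interval of length $O(\bar u)$. In case 2, $vV$ must lie in such an interval and $Z(s_\nu)$ in one of length $O(h)$. In case 3, $Z(s_\nu)$ and the chord slope over $[s_\nu,3/4]$ must each lie in an interval of length $O(h)$. By (A3), the three probabilities are $O(\bar u^2/\bar v)$, $O(h\bar u/\bar v)$ and $O(h^2/\bar v)$.

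The design has the same law under every hypothesis, and the visit times are independent of the path. The divergence of the full sample under $\Gamma_\nu$ from that under $\Gamma_0$ is thus at most a constant times

$$c_1^2\,\frac{nh^{2\beta}}{\bar v}\times\begin{cases}\bar u^2&\text{in case 1},\\ mh^2\bar u&\text{in case 2},\\ m^2h^4&\text{in case 3}.\end{cases}$$

In each case, the assumption on the corresponding term of (7) makes this $O(c_1^2\log N)$. Choose $c_1$ so that it is at most $(\log N)/10$.

We now use Theorem 2.5 of [12]. It applies to $N+1\ge3$ hypotheses that are pairwise $\theta$-separated and whose average divergence from the first is at most $(\log N)/10$. It states that every estimator then has error at least $\theta/2$, with probability bounded away from zero, under one of them. Since $\theta=c_1r_n$, the proof is complete. □
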